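\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Lc}{\mathcal L}

\begin{document}

\title[Global control of the Burgers-alpha model]{On the small-time global control of the Burgers-alpha model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Burgers-$\alpha$ system on a bounded interval, with Dirichlet conditions, initial data in $H^1_0$ and one bounded control supported in an interior subinterval. For each fixed $\alpha>0$, we prove global exact controllability to the trajectories, and hence global null controllability, in any positive time. Near a trajectory, the controls are bounded independently of $\alpha$. As $\alpha\to0^+$, the optimal cost of driving a given state to zero converges to the corresponding cost for the Burgers equation, which may be infinite. Every initial state has null controls bounded independently of $\alpha$ if $T>\kappa\ell^2$, and this fails if $T<\kappa\ell^2$. Here $\ell$ is the length of the longest uncontrolled interval and $\kappa$ is a universal positive constant.
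\end{abstract}

\maketitle

\section{Introduction and main results}

Fix a time $T>0$ and three numbers $0<a<b<L$. The control acts on the interval $\om=(a,b)$, which can be arbitrarily short. For $\alpha\ge0$, we consider the system
\begin{equation}\label{sys}
\left\{
\begin{array}{lll}
y_t-y_{xx}+zy_x=v1_\om & \text{in} & (0,L)\times(0,T),\\
z-\alpha^2z_{xx}=y & \text{in} & (0,L)\times(0,T),\\
y=z=0 & \text{on} & \{0,L\}\times(0,T),\\
y(\cdot,0)=y_0 & \text{in} & (0,L).
\end{array}
\right.
\end{equation}
For $\alpha=0$, this is the viscous Burgers equation. For $\alpha>0$, it is the Burgers-$\alpha$ model, in which $y$ is transported by a filtered copy of itself. The model is a one-dimensional analogue of the Leray-$\alpha$ model of turbulence; see \cite{AFS} for the physical background.

We use the following notation. We set $I=(0,L)$, $Q=I\times(0,T)$ and $E=(0,a)\cup(b,L)$, and we write $y(t)$ for $y(\cdot,t)$. Lebesgue norms, in space or in space and time, are denoted by $\|\cdot\|_p$. The letter $C$ denotes a positive constant that may depend on $a,b,L,T$ and on the bound $R$ in the statement at hand. Unless we say otherwise, \emph{$C$ does not depend on $\alpha$}.

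Initial data always belong to $H^1_0(I)$ and controls to $L^\infty(\om\times(0,T))$. A \emph{trajectory} is the solution $\bar y$ of \eqref{sys} associated with some datum $\bar y_0$ and some control $\bar v$. The \emph{cost of null controllability} is
\[
\Cost_\alpha(y_0,T)=\inf\{\|v\|_\infty:\ \text{the solution of \eqref{sys} satisfies } y(T)=0\},
\]
with $\inf\emptyset=+\infty$.

The Burgers equation is locally exactly controllable to the trajectories \cite{FI}, and globally so in large time \cite{Coron-open,Shi}. It is not globally null controllable in small time \cite{FCG,GI}, and it is not approximately controllable even in large time \cite{Shi}. Small-time global results hold when a force acting on the whole interval is added to boundary controls \cite{Cha,Mar}.

For $\alpha>0$, the closest work is that of Araruna, Fern\'andez-Cara and Souza \cite{AFS}. Their main theorem states that $\sup_{\alpha>0}\Cost_\alpha(y_0,T)<\infty$ if $\|y_0\|_\infty\le\delta(T)$. They reach the same conclusion for large $T$ when $\|y_0\|_\infty<\pi/L$, and they show that a given $y_0$ can be driven to zero when $\alpha$ is large enough. Global null controllability is left open in \cite[Section 6.2]{AFS}. The local result was extended to the Leray-$\alpha$ system in \cite{AFS2}. Later, Ara\'ujo, Fern\'andez-Cara and Souza \cite{ArFS} proved global controllability to constant states, uniformly in $\alpha$, by means of two boundary controls and a force $p(t)$ acting on all of $I$.

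Our main result answers the question in \cite{AFS} with no additional control.

\begin{thm}\label{T1}
Let $\alpha>0$, $T>0$ and $y_0\in H^1_0(I)$.
\begin{itemize}
\item[a)] The state $y_0$ can be driven to zero at time $T$, and
\begin{equation}\label{cost}
\Cost_\alpha(y_0,T)\le C\,e^{2L/\alpha}(1+\|y_0\|_\infty)^5,\qquad C=C(a,b,L,T).
\end{equation}
\item[b)] For any $y_1\in H^1_0(I)$ and $\eps>0$, there is a control such that $\|y(T)-y_1\|_\infty\le\eps$.
\item[c)] For any trajectory $\bar y$, there is a control such that $y(T)=\bar y(T)$.
\end{itemize}
\end{thm}

The proof uses a local result that is uniform in $\alpha$.

\begin{thm}\label{T2}
For all $T,R>0$ there exist $\delta,C>0$, independent of $\alpha$, with the following property. Let $\alpha>0$, let $\bar y$ be a trajectory with $\|\bar y_0\|_\infty+\|\bar v\|_\infty\le R$, and let $y_0\in H^1_0(I)$ satisfy
\[
\|y_0-\bar y_0\|_\infty\le\delta(1+\alpha^2).
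\]
Then there is a control $v$ such that $y(T)=\bar y(T)$ and $\|v-\bar v\|_\infty\le C\|y_0-\bar y_0\|_\infty$.
\end{thm}

The case $\bar y=0$ contains both the main theorem of \cite{AFS} and its result for large $\alpha$. The next theorem identifies all the data for which the conclusion of that main theorem holds.

\begin{thm}\label{T3}
For all $T>0$ and $y_0\in H^1_0(I)$,
\[
\lim_{\alpha\to0^+}\Cost_\alpha(y_0,T)=\Cost_0(y_0,T)\quad\text{in }[0,+\infty].
\]
Moreover, $\sup_{\alpha>0}\Cost_\alpha(y_0,T)<\infty$ if and only if $\Cost_0(y_0,T)<\infty$.
\end{thm}

As a consequence, the restriction $\|y_0\|_\infty<\pi/L$ can be removed from the large time result of \cite{AFS}, and the time can be chosen independently of $y_0$.

\begin{thm}\label{T4}
Let $\ell=\max\{a,L-b\}$. There is a universal constant $\kappa\in[\pi^{-2}\log3,+\infty)$ such that:
\begin{itemize}
\item[a)] If $T>\kappa\ell^2$, then $\sup_{\alpha>0}\Cost_\alpha(y_0,T)<\infty$ for every $y_0\in H^1_0(I)$.
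\item[b)] If $T<\kappa\ell^2$, then $\Cost_\alpha(y_0,T)\to+\infty$ as $\alpha\to0^+$ for some $y_0\in H^1_0(I)$.
\item[c)] If $T<\pi^{-2}\ell^2\log 3$, there exist $y_0\in H^1_0(I)$ and $c_0>0$ such that $\Cost_\alpha(y_0,T)\ge c_0\alpha^{-1/2}$ for all small $\alpha>0$.
\end{itemize}
\end{thm}

The proofs exploit the nonlocal character of the filter. A part of $y$ supported in $\om$ can be prescribed at will, and it adds to $z$ arbitrary multiples of $\sinh(x/\alpha)$ on $(0,a)$ and of $\sinh((L-x)/\alpha)$ on $(b,L)$. We use this fact twice.

In Theorem~\ref{T1}, it creates a fast flow from $\om$ towards the endpoints. This is an instance of Coron's return method \cite{Coron}, which was applied to Burgers-type systems in \cite{Cha,ArFS} and, by Glass \cite{Glass}, to the Camassa--Holm equation, where the same filter appears. Shifting the state by an element of the control space is also a familiar step in the method of Agrachev and Sarychev \cite{AS}.

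In Theorem~\ref{T2}, linearization at a nonconstant trajectory produces a nonlocal term. Such terms cannot in general be absorbed in a Carleman estimate; see \cite{FLZ,BH} for results under analyticity or decay assumptions on the kernel, and \cite{FLM} for parabolic-elliptic systems with constant couplings. We use the two free multiples as a time-dependent feedback, which turns the Green function of the filter into a kernel adapted to the Carleman weight, uniformly in $\alpha$. To our knowledge, this construction is new.

Section~\ref{S2} collects the tools. Theorem~\ref{T2} is proved in Section~\ref{S3}, Theorem~\ref{T1} in Section~\ref{S4}, and Theorems~\ref{T3} and~\ref{T4} in Section~\ref{S5}. Section~\ref{S6} lists some questions that remain open.

\section{Preliminaries}\label{S2}

We write $z=K_\alpha y$ for the solution of the elliptic problem in \eqref{sys}, with $K_0=Id$. For $\alpha>0$,
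\begin{equation}\label{green}
K_\alpha w(x)=\frac{\sinh(x/\alpha)}{\alpha}\int_0^L\frac{\sinh((L-\sigma)/\alpha)}{\sinh(L/\alpha)}\,w(\sigma)\,d\sigma-\frac1\alpha\int_0^x\sinh\Big(\frac{x-\sigma}\alpha\Big)w(\sigma)\,d\sigma .
\end{equation}
Equivalently, $K_\alpha w$ is the convolution of $(2\alpha)^{-1}e^{-|x|/\alpha}$ with the odd $2L$-periodic extension of $w$. Hence, for $1\le p\le\infty$,
\begin{equation}\label{K1}
\|K_\alpha w\|_p\le\|w\|_p,\qquad \|K_\alpha w-w\|_p\le\alpha\|w_x\|_p,
\end{equation}
where the second inequality is for $w\in W^{1,p}(I)$ vanishing at $0$ and $L$. The maximum principle also gives $|K_\alpha w(x)|\le\|w\|_\infty\, x(L-x)/(2\alpha^2)$, so that
\begin{equation}\label{K2}
\|K_\alpha w\|_\infty\le C(1+\alpha^2)^{-1}\|w\|_\infty .
\end{equation}

Our solutions belong to
\[
X=L^2(0,T;H^2(I)\cap H^1_0(I))\cap H^1(0,T;L^2(I)).
\]
This space is embedded continuously in $C^0([0,T];H^1_0(I))$ and compactly in $C^0(\overline Q)$; see \cite{Simon}. In particular, controlled solutions on consecutive time intervals can be concatenated. We need the following classical estimates.

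\begin{lemma}\label{Llin}
Let $\|A\|_\infty\le R$, $f\in L^2(Q)$ and $u_0\in H^1_0(I)$. Let $u\in X$ solve $u_t-u_{xx}+Au_x=f$ with $u(0)=u_0$.
\begin{itemize}
\item[i)] $\|u\|_X\le C(\|u_0\|_{H^1_0}+\|f\|_2)$ and $\|u\|_\infty\le\|u_0\|_\infty+C\|f\|_2$.
\item[ii)] $\|u(t)\|_\infty\le\|u_0\|_\infty+\int_0^t\|f(t')\|_\infty\,dt'$. This remains true if a term $qu$, with $0\le q\in L^\infty(Q)$, is added to the left side of the equation.
\item[iii)] If $f$ is bounded, then, for an absolute constant $C_*$,
\[
\|u_x(t)\|_\infty\le C_*\Big(\min\{t^{-1/2}\|u_0\|_\infty,\|u_0'\|_\infty\}+(1+R)\|u\|_\infty+\|f\|_\infty\Big).
\]
\item[iv)] If $J\subset I$ is open and $J'\subset J$ is compact, then
\[
\|u_x\|_{L^\infty(J'\times(T/2,T))}\le C_{J,J'}\big(\|u\|_\infty+\|f\|_{L^\infty(J\times(0,T))}\big).
\]
\end{itemize}
\end{lemma}

Parts i) and ii) come from the energy estimate and the maximum principle, and iv) is interior parabolic regularity; see \cite[Chapters III and IV]{LSU}. Part iii) follows from Duhamel's formula on time intervals whose length is a small multiple of $(1+R)^{-2}$, since the Dirichlet heat semigroup satisfies $\|\partial_xe^{t\Delta}g\|_\infty\le t^{-1/2}\|g\|_\infty$ and, for $g\in H^1_0(I)$, $\|\partial_xe^{t\Delta}g\|_\infty\le\|g'\|_\infty$.

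The next two propositions are minor variants of results in \cite[Sections 2 and 5]{AFS}.

\begin{propo}\label{Pwp}
Let $\alpha\ge0$, $u_0\in H^1_0(I)$ and $A,q,f\in L^\infty(Q)$, with $q\ge0$. The problem
\[
u_t-u_{xx}+(A+K_\alpha u)u_x+qu=f,\qquad u(0)=u_0,
\]
has a unique solution $u\in X$, and $\|u\|_\infty\le\|u_0\|_\infty+T\|f\|_\infty$. If $\bar u$ is the solution with datum $\bar u_0$, then
\begin{equation}\label{stab}
\|u(t)-\bar u(t)\|_\infty\le\|u_0-\bar u_0\|_\infty\exp\int_0^t\|\bar u_x(t')\|_\infty\,dt'.
\end{equation}
\end{propo}

\begin{proof}
Given $\tilde u\in C^0(\overline Q)$, solve the linear problem with drift $A+K_\alpha\tilde u$. By Lemma~\ref{Llin} and \eqref{K1}, this defines a continuous compact map from the closed ball of radius $\|u_0\|_\infty+T\|f\|_\infty$ into itself. Schauder's Theorem gives a solution.

The difference $w=u-\bar u$ satisfies $w_t-w_{xx}+(A+K_\alpha u)w_x+qw=-\bar u_xK_\alpha w$, with $\bar u_x\in L^2(0,T;L^\infty(I))$. Lemma~\ref{Llin} ii) and Gronwall's Lemma give \eqref{stab}, and thus uniqueness.
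\end{proof}

\begin{propo}\label{Pconv}
Fix $y_0\in H^1_0(I)$. If $\alpha_n\to0$ and $v_n\to v$ weakly-$*$ in $L^\infty(\om\times(0,T))$, the associated solutions $y_n$ of \eqref{sys} converge in $C^0(\overline Q)$ to the solution with $\alpha=0$ and control $v$.
\end{propo}

\begin{proof}
The $y_n$ are bounded in $L^\infty(Q)$, hence in $X$. Any subsequence has a further subsequence that converges to some $y$, weakly in $X$ and uniformly. By \eqref{K1}, $K_{\alpha_n}y_n\to y$ in $L^2(Q)$ along it, so we can pass to the limit in the equation. Uniqueness identifies $y$.
\end{proof}

The following lemma, which is checked by substitution, shows how the control acts on the drift.

\begin{lemma}\label{Lshift}
Let $P$ vanish outside $\om\times(0,T)$, with $P,P_t,P_x,P_{xx}\in L^\infty(Q)$. Let $u\in X$ solve
\[
u_t-u_{xx}+K_\alpha(u+P)\,u_x=f1_\om,\qquad f\in L^\infty(Q).
\]
Then $y=u+P$ solves \eqref{sys} with $y_0=u(0)+P(0)$ and $v=f+P_t-P_{xx}+(K_\alpha y)P_x$.
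\end{lemma}

We will build $P$ from two profiles. Fix $a<a'<b'<b$ and set $d_-=a'$ and $d_+=L-b'$. Choose $\chi_\pm\in C^\infty([0,L])$ such that
\begin{equation}\label{chi}
\begin{gathered}
\chi_-=1\text{ near }[0,a],\qquad \chi_-=0\text{ near }[a',L],\\
\chi_+=1\text{ near }[b,L],\qquad \chi_+=0\text{ near }[0,b'].
\end{gathered}
\end{equation}
For $\alpha>0$, define
\[
\zeta_-=\frac{\chi_-}\alpha\sinh\frac x\alpha,\qquad \zeta_+=\frac{\chi_+}\alpha\sinh\frac{L-x}\alpha,\qquad \varphi_\pm=\zeta_\pm-\alpha^2\zeta_\pm''.
\]
Then, for all $\alpha>0$,
\begin{equation}\label{prof}
\varphi_\pm\in C^\infty_c(\om),\qquad K_\alpha\varphi_\pm=\zeta_\pm,\qquad \|\varphi_\pm\|_{C^2}\le Ce^{d_\pm/\alpha}.
\end{equation}
Indeed, $\varphi_-=-\alpha\chi_-''\sinh(x/\alpha)-2\chi_-'\cosh(x/\alpha)$ and $\alpha\sinh(x/\alpha)\le xe^{x/\alpha}$. The powers of $1/\alpha$ produced by differentiation are absorbed by the exponential, because the support of $\chi_-$ stays away from $a'$. The case of $\varphi_+$ is symmetric.

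Finally, we recall the Carleman inequality of Imanuvilov and Yamamoto \cite{IY}, in the form of \cite[Lemma 2.1]{FCG2}, written on the time interval $(T/2,T)$. Fix an open interval $\om_0$ with $\overline{\om}_0\subset(a',b')$. Let $\eta^0\in C^\infty([0,L])$ be positive in $I$, with all its critical points in $\om_0$, and such that $\eta^0(x)=x$ on $[0,a']$ and $\eta^0(x)=L-x$ on $[b',L]$. For $\mu,s>0$, set
\[
\beta(x)=e^{2\mu\|\eta^0\|_\infty}-e^{\mu\eta^0(x)},\qquad \tau(t)=\frac{s}{(t-T/2)(T-t)}.
\]
Let $Q'=I\times(T/2,T)$ and $Q_0=\om_0\times(T/2,T)$.

\begin{thm}[\cite{IY,FCG2}]\label{TCarl}
For every sufficiently large $\mu$, there exist $s_0$ and $C_0$ with the following property. If $s\ge s_0$, $f_0,f_1\in L^2(Q')$, and $p\in L^2(T/2,T;H^1_0(I))$ satisfies $-p_t-p_{xx}=f_0+(f_1)_x$, then
\[
\iint_{Q'}\tau^3e^{-2\tau\beta}p^2\le C_0\Big(\iint_{Q_0}\tau^3e^{-2\tau\beta}p^2+\iint_{Q'}e^{-2\tau\beta}(f_0^2+\tau^2f_1^2)\Big).
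\]
\end{thm}

Let $D=\|\beta'\|_\infty$. Since $\min\beta/D\ge(e^{\mu\|\eta^0\|_\infty}-1)/(\mu\|(\eta^0)'\|_\infty)$, we can fix $\mu$, once and for all, so that Theorem~\ref{TCarl} applies and
\begin{equation}\label{beta}
\min\beta\ge4LD.
\end{equation}

\section{Uniform local controllability to the trajectories}\label{S3}

This section contains the proof of Theorem~\ref{T2}. We look for the state in the form $y=\bar y+w+\Phi(t)w$, where $\Phi(t)$ takes its values in the span of $\varphi_-$ and $\varphi_+$. We first define $\Phi$. Then we control a linear equation for $w$, and we conclude by a fixed point argument.

\subsection{The feedback}

The construction involves two parameters, $s\ge s_0$ and $\alpha_0>0$, with
\begin{equation}\label{alpha0}
\alpha_0D\,\tau(5T/8)\le1.
\end{equation}
They will be fixed, independently of $\alpha$, in the proof of Proposition~\ref{Plin}. The function $\tau$ attains its minimum $16s/T^2$ at $t=3T/4$.

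For $T/2<t<T$, set
\[
\xi^*_\pm(t)=\min\big\{d_\pm,\ \max\{0,-\mu^{-1}\log(\alpha\mu\tau(t))\}\big\},
\]
and let $\xi_\pm^*=0$ at the other times in $[0,T]$. For $T/2<t<T$, the point $\xi_-^*(t)$ maximizes on $[0,a']$ the strictly concave function
\begin{equation}\label{F}
F(x)=\tau(t)\beta(x)+x/\alpha .
\end{equation}
The same holds for $\xi^*_+$ after the reflection $x\mapsto L-x$. In particular,
\begin{equation}\label{sat}
\xi_\pm^*(t)=d_\pm\quad\text{whenever}\quad\alpha D\tau(t)\le1.
\end{equation}
We define
\[
\xi_\pm(t)=\begin{cases} d_\pm&\text{if }\alpha<\alpha_0\text{ and }t\le3T/4,\\ \xi_\pm^*(t)&\text{otherwise.}\end{cases}
\]
By \eqref{alpha0} and \eqref{sat}, these functions are Lipschitz on $[0,T]$ for each $\alpha>0$.

For $\xi\in[0,L]$, consider the kernel
\[
k_\xi(\sigma)=e^{-\sigma/\alpha}1_{\{\sigma<\xi\}}-\frac{\sinh((L-\sigma)/\alpha)}{\sinh(L/\alpha)}.
\]
The identity
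\[
e^{-\sigma/\alpha}-\frac{\sinh((L-\sigma)/\alpha)}{\sinh(L/\alpha)}=e^{-L/\alpha}\frac{\sinh(\sigma/\alpha)}{\sinh(L/\alpha)}
\]
shows that
\begin{equation}\label{k}
|k_\xi|\le e^{-\xi/\alpha},\qquad k_\xi\text{ is monotone on }(0,\xi)\text{ and on }(\xi,L).
\end{equation}
Let $\theta:[0,T]\to[0,1]$ be smooth, with $\theta=0$ on $[0,T/4]$ and $\theta=1$ on $[T/2,T]$. For $w\in L^2(I)$, set
\begin{gather*}
r_-(t,w)=\int_0^Lk_{\xi_-(t)}(\sigma)w(\sigma)\,d\sigma,\qquad r_+(t,w)=\int_0^Lk_{\xi_+(t)}(\sigma)w(L-\sigma)\,d\sigma,\\
\Phi(t)w=\theta(t)\sum_\pm r_\pm(t,w)\varphi_\pm,\qquad B(t)w=K_\alpha\big(w+\Phi(t)w\big).
\end{gather*}
By \eqref{prof} and \eqref{k},
\begin{equation}\label{Phi0}
\|\Phi(t)w\|_{C^2}\le C\sum_\pm e^{(d_\pm-\xi_\pm(t))/\alpha}\|w\|_1,
\end{equation}
where $C$ is also independent of $s$ and $\alpha_0$.

The growth of these operators near $t=T$ is measured by the weight
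\[
\rho(t)=\exp\big(LD\,\tau(\max\{t,3T/4\})\big),\qquad 0\le t<T.
\]
With a constant depending on $s$ and $\alpha_0$, we have almost everywhere
\begin{equation}\label{xi}
e^{(d_\pm-\xi_\pm)/\alpha}+|\xi_\pm'|\le C\rho,\qquad |\rho'|\le C\rho^2.
\end{equation}
To see this, note that $|\tau'|\le C\tau^2$. This gives the bound on $\rho'$, and also $|(\xi_\pm^*)'|\le C\tau1_{\{\alpha\mu\tau\le1\}}$. If $t>3T/4$, then by \eqref{sat} either $\xi_\pm=d_\pm$ or $1/\alpha<D\tau$, and the first bound follows. If $t\le3T/4$, its left side equals $1$ when $\alpha<\alpha_0$, and is at most $e^{L/\alpha_0}+C/\alpha_0$ when $\alpha\ge\alpha_0$.

From \eqref{K1}, \eqref{Phi0} and \eqref{xi}, we obtain
\begin{equation}\label{Phi}
\|\Phi(t)w\|_{C^2}+\|B(t)w\|_p\le C\rho(t)\|w\|_p,\qquad p\in\{2,\infty\}.
\end{equation}

\subsection{The linear problem}

Let $A,c\in L^\infty(Q)$ be bounded by $R$. Set $\Lc=\partial_t-\partial_x^2+A\partial_x$ and $N(t)w=1_E\,c(\cdot,t)B(t)w$, and consider
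\begin{equation}\label{lin}
\Lc w+Nw=h1_\om,\qquad w(0)=w_0,\qquad w\in X.
\end{equation}
For fixed $\alpha$, the operators $N(t)$ are bounded on $L^2(I)$ uniformly in $t$. Thus \eqref{lin} and its adjoint are well posed.

\begin{propo}\label{Plin}
One can choose $s$, $\alpha_0$ and $C_1$, depending only on $a,b,L,T,R$, so that the following holds. For all $\alpha>0$ and $w_0\in H^1_0(I)$, there is a solution $(w,h)$ of \eqref{lin} with
\begin{equation}\label{est}
\|\rho^2w\|_\infty+\|\rho h\|_\infty\le C_1\|w_0\|_\infty .
\end{equation}
In particular, $w(T)=0$.
\end{propo}

The feedback was designed to give the next lemma, which we prove after the proposition.

\begin{lemma}\label{Lker}
Let $T/2<t<T$. Then $N(t)w=0$ whenever $w$ is supported in $[a',b']$. If moreover $\xi_\pm(t)=\xi^*_\pm(t)$, then
\[
\|e^{\tau\beta}N(t)w\|_2\le R(2+LD\tau)\|e^{\tau\beta}w\|_2\qquad\forall w\in L^2(I).
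\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Plin}]
\textsc{a) Observability.} For $f\in L^2(Q)$, let $p$ solve
\[
-p_t-p_{xx}-(Ap)_x+N^*p=f,\qquad p(T)=0,
\]
with Dirichlet conditions. We claim that
\begin{equation}\label{obs}
\|p(0)\|_2^2\le C\mathcal O,\qquad \mathcal O:=\iint_Q\rho^{-6}f^2+\iint_{Q_0}\rho^{-6}p^2 .
\end{equation}
Set
\[
\mathcal I=\iint_{Q'}\tau^3e^{-2\tau\beta}p^2,\qquad \mathcal P=\sup_{t\le5T/8}\|p(t)\|_2^2 .
\]
We apply Theorem~\ref{TCarl} with $f_0=f-N^*p$ and $f_1=Ap$. At the times where $\xi_\pm=\xi_\pm^*$, Lemma~\ref{Lker} gives by duality
\[
\|e^{-\tau\beta}N^*p\|_2\le R(2+LD\tau)\|e^{-\tau\beta}p\|_2 .
\]
Since $\tau\ge16s/T^2$, we can fix $s$, independently of $\alpha$ and $\alpha_0$, so that this contribution and that of $f_1$ add up to at most $\mathcal I/2$.

Other times occur only if $\alpha<\alpha_0$. By \eqref{alpha0} and \eqref{sat}, they satisfy $t<5T/8$ and $\alpha D\tau>1$. At these times, \eqref{beta} gives $e^{-2\tau\beta}\le e^{-8L/\alpha}$. Moreover, \eqref{Phi0} shows that
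\begin{equation}\label{Nb}
\|N(t)\|_{L^2\to L^2}\le C\qquad\text{for }t\le3T/4,
\end{equation}
and \emph{this constant does not depend on $\alpha_0$ when $\alpha<\alpha_0$}, because then $\xi_\pm=d_\pm$. Finally, \eqref{beta} implies $(1+\tau^3)e^{-2\tau\beta}\le C\rho^{-6}$ in $Q'$. Therefore,
\begin{equation}\label{I}
\mathcal I\le C\mathcal O+Ce^{-8L/\alpha}1_{\{\alpha<\alpha_0\}}\mathcal P .
\end{equation}

By \eqref{Nb} and the energy inequality,
\[
\|p(t)\|_2^2\le C\|p(t')\|_2^2+C\int_0^{3T/4}\|f\|_2^2,\qquad 0\le t\le t'\le3T/4 .
\]
Averaging over $t'\in(5T/8,3T/4)$, where the Carleman weight is bounded below, we get
\begin{equation}\label{P}
\mathcal P\le C(\mathcal I+\mathcal O).
\end{equation}
For $\alpha<\alpha_0$, the constants in \eqref{I} and \eqref{P} are independent of $\alpha_0$. We fix $\alpha_0$, subject to \eqref{alpha0}, so small that the last term of \eqref{I} is absorbed when \eqref{I} is inserted in \eqref{P}. For $\alpha\ge\alpha_0$, that term is absent. In both cases \eqref{obs} follows.

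\smallskip
\textsc{b) A square integrable control.} By \eqref{obs}, the linear form
\[
(\rho^{-3}f,\ \rho^{-3}p|_{Q_0})\longmapsto\int_Iw_0\,p(0)
\]
has norm at most $C\|w_0\|_2$ on a subspace of $L^2(Q)\times L^2(Q_0)$. It is therefore represented by a pair $(W,H)$ with the same bound. Let $\hat h=-\rho^{-3}H$ in $Q_0$ and $\hat h=0$ elsewhere, and let $\hat w$ be the associated solution of \eqref{lin}. For every $f$,
\[
\iint_Q\hat wf=\int_Iw_0\,p(0)+\iint_{Q_0}\hat hp=\iint_Q\rho^{-3}Wf .
\]
Hence $\hat w=\rho^{-3}W$ and $\|\rho^3\hat w\|_2+\|\rho^3\hat h\|_2\le C\|w_0\|_2$.

For $j=1,2$, we have
\[
\Lc(\rho^j\hat w)=\rho^j\hat h-\rho^jN\hat w+j\rho^{j-1}\rho'\hat w .
\]
By \eqref{xi} and \eqref{Phi}, the last two terms are bounded in $L^2(I)$ by $C\rho^{j+1}\|\hat w(t)\|_2$, and in $L^\infty(I)$ by $C\rho^{j+1}\|\hat w(t)\|_\infty$. We apply Lemma~\ref{Llin} on $(0,T')$ and let $T'\to T$, using first part i) with $j=2$ and then part iv) with $j=1$. For each compact set $J'\subset I\setminus\overline\om_0$, this gives
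\begin{equation}\label{what}
\|\rho^2\hat w\|_\infty+\|\rho\hat w_x\|_{L^\infty(J'\times(T/2,T))}\le C_{J'}\|w_0\|_\infty .
\end{equation}

\smallskip
\textsc{c) A bounded control.} We adapt the cutoff argument of \cite{BGP}, also used in \cite{AFS}. Let $u$ solve \eqref{lin} on $(0,3T/4)$ with $h=0$. The weight $\rho$ is constant on this interval. Thus \eqref{Phi}, Lemma~\ref{Llin} ii)--iii) and Gronwall's Lemma give $|u|+|u_x|\le C\|w_0\|_\infty$ for $T/2\le t\le3T/4$.

Take $\eta\in C_c^\infty(a',b')$ equal to $1$ near $\overline\om_0$. Take a smooth $\vartheta(t)$ equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$. Set
\[
U=\vartheta u-\hat w,\qquad w=\hat w+\eta U .
\]
Since $U=0$ for $t\le T/2$, Lemma~\ref{Lker} gives $N(\eta U)=0$ at all times. We also have $\eta N=0$ and $\eta\hat h=\hat h$, so that $\eta\Lc U=\eta\vartheta'u-\hat h$. Consequently, $w$ solves \eqref{lin} with
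\[
h=\eta\vartheta'u+(A\eta'-\eta'')U-2\eta'U_x .
\]
Estimate \eqref{est} follows from \eqref{what} with $J'=\operatorname{supp}\eta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lker}]
By symmetry, it suffices to treat the component $(0,a)$ of $E$. Write $\xi=\xi_-(t)$. Since $\theta(t)=1$, we have $B(t)w=K_\alpha w+r_-(t,w)\zeta_-$ on $(0,a)$. The second term of $k_\xi$ cancels the first term of \eqref{green}. Hence, for $0<x<a$,
\begin{gather*}
B(t)w(x)=\int_0^{a'}\Gamma(x,\sigma)w(\sigma)\,d\sigma,\\
\alpha\Gamma(x,\sigma)=\sinh(x/\alpha)e^{-\sigma/\alpha}1_{\{\sigma<\xi\}}-\sinh((x-\sigma)/\alpha)1_{\{\sigma<x\}} .
\end{gather*}
This proves the first assertion. For $\sigma<\min\{x,\xi\}$, we have $\alpha\Gamma=e^{-x/\alpha}\sinh(\sigma/\alpha)$. Therefore,
\[
2\alpha|\Gamma(x,\sigma)|\le
\begin{cases}
e^{-(x-\sigma)/\alpha}&\text{if }\sigma<\min\{x,\xi\},\\
e^{(x-\sigma)/\alpha}&\text{if $\sigma$ lies between $x$ and $\xi$},\\
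0&\text{if }\sigma>\max\{x,\xi\}.
\end{cases}
\]
Assume now that $\xi=\xi^*_-(t)$. We must bound the operator from $L^2(0,a')$ to $L^2(0,a)$ with kernel $\tilde\Gamma(x,\sigma)=e^{\tau(\beta(x)-\beta(\sigma))}\Gamma(x,\sigma)$.

If $\alpha D\tau\le1/2$, then $\xi=a'>x$, and so $2\alpha|\tilde\Gamma|\le e^{-|x-\sigma|/(2\alpha)}$. By Young's inequality, the norm is at most $2$.

If $\alpha D\tau>1/2$, we use the bound $2\alpha|\tilde\Gamma|\le1$. In the first region, it holds because $\beta$ decreases on $[0,a']$. In the second region, $2\alpha|\tilde\Gamma|\le e^{F(x)-F(\sigma)}\le1$, because the function $F$ in \eqref{F} is concave and maximal at $\xi$. The norm is then at most $L/(2\alpha)\le LD\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

By Proposition~\ref{Pwp} and Lemma~\ref{Llin} iii), $\|\bar y\|_\infty\le C$ and $\|\bar y_x(t)\|_\infty\le Ct^{-1/2}$. We take $v=\bar v$ on $(0,T/2)$. Then \eqref{stab} gives $\|y(T/2)-\bar y(T/2)\|_\infty\le C\|y_0-\bar y_0\|_\infty$. After restarting at $T/2$ and renaming the data, $T$ and $R$, we may thus assume that
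\[
1+\|\bar y\|_\infty+\|\bar y_x\|_\infty\le R .
\]

Let $w_0=y_0-\bar y_0$ and $c=\bar y_x$. For $m$ in the closed unit ball $\mathcal B$ of $C^0(\overline Q)$, define
\[
\Lambda_\alpha(m)=\{Bw:\ (w,h)\text{ satisfies \eqref{lin} and \eqref{est} with }A=K_\alpha\bar y+m\}.
\]
This set is convex, and it is nonempty by Proposition~\ref{Plin}. In addition:
\begin{itemize}
\item[a)] By \eqref{K2}, \eqref{Phi} and \eqref{est}, $\|Bw\|_\infty\le C_2(1+\alpha^2)^{-1}\|w_0\|_\infty$. Hence $\Lambda_\alpha(m)\subset\mathcal B$ if $\delta\le1/C_2$.
\item[b)] For fixed $\alpha$, $B$ is a bounded operator on $C^0(\overline Q)$, and the admissible $w$ are bounded in $X$ independently of $m$. Hence all the sets $\Lambda_\alpha(m)$ lie in one compact set.
\item[c)] The graph of $\Lambda_\alpha$ is closed. Indeed, let $m_n\to m$ and let $(w_n,h_n)$ be associated pairs. Along a subsequence, $h_n$ converges weakly-$*$ in $L^\infty$, and $w_n$ converges weakly in $X$ and uniformly. Both \eqref{lin} and \eqref{est} pass to the limit.
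\end{itemize}
Kakutani's Theorem provides a fixed point $m=Bw$.

Set $P(t)=\Phi(t)w(t)$ and $u=\bar y+w$. Then $P(0)=P(T)=0$ and $K_\alpha(u+P)=A$. Since $Nw=1_E\,m\bar y_x$, we have
\[
u_t-u_{xx}+Au_x=(\bar v+h+m\bar y_x)1_\om .
\]
Provided that $P_t$ is bounded, Lemma~\ref{Lshift} shows that $y=u+P$ solves \eqref{sys}, with $y(0)=y_0$, $y(T)=\bar y(T)$ and
\[
v-\bar v=h+m\bar y_x+P_t-P_{xx}+AP_x\quad\text{in }\om\times(0,T).
\]
By \eqref{Phi} and \eqref{est}, every term other than $P_t$ is bounded by $C\|w_0\|_\infty$.

It remains to estimate $P_t$ for $t\ge T/4$. We have
\[
\frac d{dt}r_-(t,w(t))=\xi_-'e^{-\xi_-/\alpha}w(\xi_-,t)+\int_0^Lk_{\xi_-}\big(w_{xx}-Aw_x-Nw+h1_\om\big)\,d\sigma .
\]
We integrate the term in $w_{xx}$ by parts on $(0,\xi_-)$ and on $(\xi_-,L)$. By \eqref{k}, it is bounded by $Ce^{-\xi_-/\alpha}\|w_x(t)\|_\infty$. The same computation applies to $r_+$. Using \eqref{prof}, \eqref{k}, \eqref{xi} and \eqref{Phi}, we find
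\[
\|P_t(t)\|_\infty\le C\rho\big(\rho\|w(t)\|_\infty+\|w_x(t)\|_\infty+\|h(t)\|_\infty\big).
\]
Finally, \eqref{est} gives $\|\Lc(\rho w)\|_\infty\le C\|w_0\|_\infty$. By Lemma~\ref{Llin} iii), $\rho\|w_x(t)\|_\infty\le C\|w_0\|_\infty$ for $t\ge T/4$. Thus $\|P_t\|_\infty\le C\|w_0\|_\infty$, and Theorem~\ref{T2} is proved. \qed

\section{Small-time global controllability of the Burgers-$\alpha$ system}\label{S4}

We now prove Theorem~\ref{T1}. Set
\[
\varphi=\alpha^2(\varphi_+-\varphi_-),\qquad \zeta=K_\alpha\varphi=\alpha^2(\zeta_+-\zeta_-).
\]
Then $\zeta=-\alpha\sinh(x/\alpha)$ on $[0,a]$ and $\zeta=\alpha\sinh((L-x)/\alpha)$ on $[b,L]$. We have
\begin{equation}\label{zeta}
\zeta(0)=\zeta(L)=0,\qquad \zeta'\le-1\text{ in }E,\qquad \|\zeta\|_{C^1}+\alpha^{-2}\|\varphi\|_{C^2}\le Ce^{L/\alpha}.
\end{equation}
Lemma~\ref{Lshift} with $P=\lambda(t)\varphi(x)$ allows us to add $\lambda(t)\zeta(x)$ to the drift, for any smooth $\lambda$.

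\smallskip
\textsc{a) Null controllability.} Let $M=\|y_0\|_\infty$, and let $\delta$ be given by Theorem~\ref{T2} for the time $T/2$ and the zero trajectory. If $M\le\delta(1+\alpha^2)$, that theorem already gives \eqref{cost}. We may therefore assume that $\alpha^2\le M/\delta$.

Let $q=\frac12\max\{1+\zeta',0\}$. This function vanishes in $E$, and $\zeta'-2q\le-1$ in $I$. Fix a nonnegative $\lambda_0\in C_c^\infty(0,T/4)$ with integral $1$, and put $\lambda=S\lambda_0$ with $S>0$. By Proposition~\ref{Pwp}, the problem
\[
u_t-u_{xx}+(\lambda\zeta+K_\alpha u)u_x+\lambda qu=0,\qquad u(0)=y_0,
\]
has a solution, and $\|K_\alpha u\|_\infty\le\|u\|_\infty\le M$. Multiplying by $2u$, we get
\[
\frac d{dt}\|u\|_2^2+2\|u_x\|_2^2=\lambda\int_I(\zeta'-2q)u^2-2\int_I(K_\alpha u)u_xu,
\]
and hence
\[
\frac d{dt}\|u\|_2^2+\|u_x\|_2^2\le(M^2-\lambda)\|u\|_2^2 .
\]
In particular, $\|u(T/4)\|_2^2\le LM^2e^{M^2T/4-S}$.

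For $t\ge T/4$, we have $\lambda=0$, and multiplication by $-2u_{xx}$ gives $\frac d{dt}\|u_x\|_2^2\le M^2\|u_x\|_2^2$. The quantity $\mathcal E=\|u\|_2^2+(t-T/4)\|u_x\|_2^2$ therefore satisfies $\mathcal E'\le M^2\mathcal E$. It follows that
\[
\|u(T/2)\|_\infty^2\le L\|u_x(T/2)\|_2^2\le\frac{4L^2M^2}T\,e^{M^2T/2-S}.
\]
This is at most $\delta^2$ for $S=C(1+M^2)$ with $C$ large enough.

By Lemma~\ref{Lshift}, $y=u+\lambda\varphi$ solves \eqref{sys} on $(0,T/2)$ with
\[
v=-\lambda qu+\lambda'\varphi-\lambda\varphi''+(\lambda\zeta+K_\alpha u)\lambda\varphi' .
\]
From \eqref{zeta} and $\alpha^2\le M/\delta$, we obtain $\|v\|_\infty\le Ce^{2L/\alpha}(1+M)^5$. Since $y(T/2)=u(T/2)$, Theorem~\ref{T2} drives the state to zero during $(T/2,T)$ with a control bounded by $C\delta$. This proves \eqref{cost}.

\smallskip
\textsc{b) Approximate controllability.} In this step, constants may depend on $\alpha$ and $y_1$. By density, we can assume that $y_1\in C_c^\infty(I)$. By a), we can reach zero at time $T/2$ and stay there as long as we wish. It thus suffices to approach $y_1$ from zero in a short time $t_1$.

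Let $\Psi_\sigma:[0,L]\to[0,L]$ be the flow of the vector field $\zeta$. By \eqref{zeta}, for $\sigma\ge0$ we have $\Psi_\sigma(x)\le e^{-\sigma}x$ on $[0,a]$ and $L-\Psi_\sigma(x)\le e^{-\sigma}(L-x)$ on $[b,L]$. We can therefore fix $S>0$ such that $y_1\circ\Psi_S=0$ in $E$. For $0\le\sigma\le S$, define
\[
G(x,\sigma)=y_1(\Psi_{S-\sigma}(x))-(1-\sigma/S)\,y_1(\Psi_S(x)),\qquad H=G_\sigma+\zeta G_x .
\]
The smooth function $G$ vanishes at $x=0$ and $x=L$, and it satisfies $G(\cdot,0)=0$ and $G(\cdot,S)=y_1$. Its first term is annihilated by $\partial_\sigma+\zeta\partial_x$, so $H$ vanishes for $x\in E$.

Take a nonnegative $\lambda\in C_c^\infty(0,t_1)$ with integral $S$. Set $\sigma(t)=\int_0^t\lambda$ and $g(x,t)=G(x,\sigma(t))$. Let $u$ solve
\[
u_t-u_{xx}+(\lambda\zeta+K_\alpha u)u_x=\lambda(t)H(x,\sigma(t)),\qquad u(0)=0 .
\]
By Lemma~\ref{Lshift}, $y=u+\lambda\varphi$ is a controlled solution of \eqref{sys} with $y(0)=0$ and $y(t_1)=u(t_1)$. The difference $w=u-g$ satisfies
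\[
w_t-w_{xx}+(\lambda\zeta+K_\alpha u)w_x=g_{xx}-g_xK_\alpha(g+w),\qquad w(0)=0 .
\]
The estimate in Lemma~\ref{Llin} ii) does not involve the drift. It gives
\[
\|w(t)\|_\infty\le C\int_0^t(1+\|w(t')\|_\infty)\,dt',
\]
where $C$ depends only on $G$, and not on $\lambda$ or $t_1$. Hence $\|y(t_1)-y_1\|_\infty\le e^{Ct_1}-1$, which tends to zero with $t_1$.

\smallskip
\textsc{c) Exact controllability to the trajectories.} By b), we can bring $y(T/2)$ arbitrarily close to $\bar y(T/2)$ in $L^\infty(I)$. We then apply Theorem~\ref{T2} on $(T/2,T)$. This completes the proof of Theorem~\ref{T1}. \qed

\section{Controllability in the limit}\label{S5}

\subsection{Proof of Theorem~\ref{T3}}

Suppose that $\liminf_{\alpha\to0^+}\Cost_\alpha(y_0,T)$ is finite. Choose $\alpha_n\to0$ and null controls $v_n$ whose norms tend to this lower limit. By Proposition~\ref{Pconv}, any weak-$*$ limit of the $v_n$ is a null control for the Burgers equation. Hence $\Cost_0\le\liminf\Cost_\alpha$. This half is the argument of \cite[Theorem 3]{AFS}.

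For the opposite inequality, let $v$ be a null control for the Burgers equation, with state $y$. We run this solution slightly ahead of schedule, in order to leave time for a final correction. For $0<\eps<T/2$, let $\bar y_\alpha$ be the solution of \eqref{sys} on $(0,T-\eps)$ with datum $y(\eps)$ and control $v(\cdot,\cdot+\eps)$. These data are bounded independently of $\eps$ and $\alpha$, and $\|y_0-y(\eps)\|_\infty\to0$ as $\eps\to0$.

Fix a small $\eps$. On $(0,T/2)$, Theorem~\ref{T2} steers $y_0$ to $\bar y_\alpha(T/2)$ with a control bounded by $\|v\|_\infty+C\|y_0-y(\eps)\|_\infty$, where $C$ does not depend on $\eps$. On $(T/2,T-\eps)$, we follow $\bar y_\alpha$. By Proposition~\ref{Pconv}, $\bar y_\alpha(T-\eps)\to y(T)=0$ uniformly as $\alpha\to0^+$. For small $\alpha$, Theorem~\ref{T2} therefore gives a null control on $(T-\eps,T)$, whose norm tends to zero with $\alpha$. Thus
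\[
\limsup_{\alpha\to0^+}\Cost_\alpha(y_0,T)\le\|v\|_\infty+C\|y_0-y(\eps)\|_\infty .
\]
Letting $\eps\to0$ and taking the infimum over $v$ proves the convergence of the costs.

By \eqref{cost}, $\Cost_\alpha(y_0,T)$ is bounded for $\alpha$ in any interval $[\alpha_1,\infty)$ with $\alpha_1>0$. The last assertion of the theorem follows. \qed

\subsection{Proof of Theorem~\ref{T4}}

In view of Theorem~\ref{T3}, parts a) and b) are statements about the Burgers equation. For that equation, the existence of a control time valid for all data and the obstruction in small time are known \cite{Coron-open,FCG,GI}. We give the arguments in the form needed here. Note that the equations are invariant under $y(x,t)\mapsto-y(L-x,t)$.

We say that $\mathsf P(d,T)$ holds if, for every Lipschitz function $u_0$ on $[0,d]$ with $u_0(0)=0$, there is $u\in L^2(0,T;H^2(0,d))\cap H^1(0,T;L^2(0,d))$, with $u_x$ bounded, such that
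\[
u_t-u_{xx}+uu_x=0,\qquad u|_{x=0}=0,\qquad u|_{t=0}=u_0,\qquad u|_{t=T}=0 .
\]
No condition is imposed at $x=d$. Define $\kappa=\inf\{T>0:\mathsf P(1,T)\text{ holds}\}$. By extension by zero in time and the scaling $u\mapsto d\,u(dx,d^2t)$, the property $\mathsf P(d,T)$ holds for $T>\kappa d^2$ and fails for $T<\kappa d^2$.

\smallskip
\textsc{Proof of} b), \textsc{and finiteness of} $\kappa$. Suppose that $\Cost_0(y_0,T)<\infty$ for all $y_0$. We restrict the controlled solutions with Lipschitz data to the longer component of $E$. By Lemma~\ref{Llin} iii), $\mathsf P(\ell,T)$ holds, so that $T\ge\kappa\ell^2$. Together with Theorem~\ref{T3}, this proves b).

Next, let $y$ be an uncontrolled Burgers solution. Compare it with the exact solutions $(x+\eps)/(t+t_0)$ and $-(L-x+\eps)/(t+t_0)$, where $t_0>0$ and $t_0\|y_0\|_\infty\le\eps$. Letting $\eps\to0$, we get $\|y(t)\|_\infty\le L/t$. By Theorems~\ref{T2} and~\ref{T3}, there is $\delta>0$ such that $\Cost_0(y_1,1)<\infty$ whenever $\|y_1\|_\infty\le\delta$. Hence $\Cost_0(y_0,1+L/\delta)<\infty$ for all $y_0$, and so $\kappa<\infty$.

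\smallskip
\textsc{Proof of} a). Choose $a'$ and $b'$ so close to $a$ and $b$, and $\eps>0$ so small, that $T-\eps>\kappa\max\{a',L-b'\}^2$. Take $\chi_\pm$ as in \eqref{chi}. Let $y^f$ be the uncontrolled Burgers solution with datum $y_0$. Its derivative $y_x^f$ is bounded for $t\ge\eps$.

Property $\mathsf P$ gives Burgers solutions $y^-$ on $(0,a')\times(\eps,T)$ and $y^+$ on $(b',L)\times(\eps,T)$. They start from $y^f(\eps)$, end at zero, and vanish at $x=0$ and $x=L$ respectively. Set $y=y^f$ for $t\le\eps$, and
\[
y=\chi_-y^-+\chi_+y^++\frac{T-t}{T-\eps}(1-\chi_--\chi_+)y^f\qquad\text{for }t\ge\eps .
\]
Then $y\in X$ and $y(T)=0$. The function $y_t-y_{xx}+yy_x$ is bounded and vanishes for $x\in E$. Thus $\Cost_0(y_0,T)<\infty$, and Theorem~\ref{T3} gives a).

\smallskip
\textsc{Proof of} c). By symmetry, we may assume that $\ell=a$. As in \cite{FCG}, we use a barrier that blows up before the control region; ours comes from the Hopf--Cole transform.

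Let $k=\pi/(2a)$. The assumption on $T$ reads $e^{8k^2T}<9$, so we can choose $\nu\in(0,1)$ with $9\nu e^{-8k^2T}>1$. Consider the solution of the heat equation
\[
\psi=e^{-k^2t}\cos kx-\nu e^{-9k^2t}\cos3kx=e^{-k^2t}\cos(kx)\,J(x,t),
\]
where $J=1-\nu e^{-8k^2t}(2\cos2kx-1)\ge1-\nu$. The function
\[
Y=-2\psi_x/\psi=2k\tan kx-2J_x/J
\]
solves the Burgers equation in $[0,a)\times[0,T]$ and vanishes at $x=0$. It tends to $+\infty$ as $x\to a$, uniformly in $t$, and $Y_x\ge-\gamma$ for some $\gamma>0$. Moreover,
\[
\psi_{xx}(0,T)=k^2e^{-k^2T}(9\nu e^{-8k^2T}-1)>0 .
\]
Hence $Y_x(0,T)<0$, and $Y(x_1,T)<0$ for some $x_1\in(0,a)$.

Take $y_0=-M\sin(\pi x/L)$, with $M$ so large that $y_0(x)\le-\gamma x\le Y(x,0)$ on $[0,a)$. Let $v$ be any null control for \eqref{sys}, and put
\[
\eps=\|z-y\|_\infty,\qquad g(t)=2e^{\gamma t}-1,\qquad w=y-Y-\eps g .
\]
In $(0,a)\times(0,T)$, we have
\[
w_t-w_{xx}+zw_x+Y_xw=-\eps g'-(z-y+\eps g)Y_x\le-\eps g'+\gamma\eps(1+g)=0,
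\]
because $0\le z-y+\eps g\le\eps(1+g)$. Also, $w\le0$ at $t=0$, at $x=0$ and near $x=a$. The maximum principle gives $w\le0$. At the point $(x_1,T)$, this yields
\[
\eps\ge\eps_0:=-Y(x_1,T)/g(T)>0 .
\]

On the other hand, $\|z\|_\infty\le\|y\|_\infty\le M+T\|v\|_\infty$. By \eqref{K1} and Lemma~\ref{Llin} iii),
\[
\eps_0\le\eps\le\alpha\|y_x\|_\infty\le C\alpha(1+\|v\|_\infty)^2,
\]
with $C$ independent of $v$ and $\alpha$. This proves c). Comparing c) with a), we conclude that $\kappa\ge\pi^{-2}\log3$. \qed

\section{Additional comments and questions}\label{S6}

\subsection{The growth of the cost}
For the data in Theorem~\ref{T4} c) and small $\alpha$, we have shown that
\[
c_0\alpha^{-1/2}\le\Cost_\alpha(y_0,T)\le Ce^{2L/\alpha}.
\]
We do not know whether the true growth is polynomial or exponential in $1/\alpha$. The exact value of $\kappa$ and the case $T=\kappa\ell^2$ are not determined here either.

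\subsection{Uniform bounds for other targets}
Parts b) and c) of Theorem~\ref{T1} concern a fixed $\alpha$. It would be interesting to extend the convergence of the costs in Theorem~\ref{T3} to the problem of reaching an arbitrary trajectory. The time shift in our proof uses the fact that the target is stationary.

\subsection{Boundary controls}
In the boundary control problem of \cite[Section 6.1]{AFS}, one imposes $y=z=u(t)$ at $x=L$. The drift and the incoming value of $y$ are then tied to each other, whereas Section~\ref{S4} chooses them independently. Our theorems do not cover that problem.

\end{document}
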